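\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Enc}{Enc}

\title{Tight Bounds for Learning Cut Generating Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut generating functions (CGFs) supply continuous families of cutting planes for integer programming, and a good member of such a family can be selected from sample instances. The number of samples this takes is controlled by the pseudo-dimension of the branch-and-cut tree size. For programs with $n$ variables, $m$ constraints and variable range $\varrho$, Cheng and Basu bounded it by $\cO(n^2\log((m+n)\varrho))$ for a one-row family, and by $\cO(kn^2\log((m+n)\varrho)+k^2\log(n\tau))$ for a $k$-row family whose parameters are at least $1/\tau$. We determine both quantities. For $m\ge n$, $3\le k\le m/2$ and a large enough cap on the tree size, they are $\Theta(n\log(2\varrho m/n))$ and $\Theta(kn\log(2\varrho m/n))$, with no dependence on $\tau$. The lower bounds hold for every variable selection rule and every node selection rule, and they extend to every CGF family in which at least two coefficients can be varied independently. For binary programs we also determine the sample complexity up to constant factors. Finally, we improve the bounds for selecting CGFs with neural networks.
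\end{abstract}

\section{Introduction}

Integer programs model planning and design decisions throughout industry and science, and most of them are solved by branch-and-cut. The effort this takes depends heavily on which cutting planes are added. \emph{Cut generating functions}, which go back to Gomory and Johnson~\cite{GJ72}, turn rows of the simplex tableau into a continuum of candidate cuts, but theory says little about which candidate will give a small tree.

One can let data make the choice. In data-driven algorithm design~\cite{GR17,BDDKSV21}, instances come from an unknown distribution, parameters are tuned on a sample, and one asks how large the sample must be. Balcan et al.\ began this study for branching~\cite{BDSV18}, Chv\'atal--Gomory (CG) cuts~\cite{BPSV21} and Gomory mixed-integer cuts~\cite{BPSV22}. Cheng and Basu~\cite{CB24} extended it to cut generating functions. They proved the pseudo-dimension bounds
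\begin{equation}\label{eq:old}
\cO\big(n^2\log((m+n)\varrho)\big)\qquad\text{and}\qquad \cO\big(kn^2\log((m+n)\varrho)+k^2\log(n\tau)\big)
\end{equation}
for a one-row family with two parameters and a $k$-row family with $k$ parameters.

To our knowledge, \eqref{eq:old} has been neither improved nor matched from below. The later bounds of~\cite{CB25} concern policies that choose among finitely many actions. The lower bounds for CG cuts in~\cite{KL26,Sha26} come from the capacity of the predictor or the number of multipliers, so they do not tell us whether a family with only two parameters becomes harder to learn as the programs grow. Our results go beyond this work in three ways.

\begin{enumerate}
\item Let
\[
\Phi=n\log\big(\varrho\,(2+m/n)\big).
\]
We replace \eqref{eq:old} by $\cO(\Phi)$ and $\cO(k\Phi)$. This saves a factor of at least $n$ in the leading terms and removes the term $k^2\log(n\tau)$. In particular it covers $\tau=\infty$, the setting of the experiments in~\cite{CB24}, where \eqref{eq:old} is vacuous.

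\item We prove matching lower bounds that do not depend on how the solver branches, orders its nodes or breaks ties. For binary programs with $m=\Theta(n)$, for instance, the one-row pseudo-dimension is $\Theta(n)$, where \eqref{eq:old} gives $\cO(n^2\log n)$. It was known that a tiny change in the root cuts can turn a single node into an exponential tree~\cite{BPSV21,CB26}. We obtain exponentially many such jumps from two parameters and arrange them independently across instances.

\item Neither bound is special to these two families. Each parameter of a piecewise rational family contributes $\cO(\Phi)$, plus a logarithmic term for the description of the family, and each pair of independently adjustable coefficients contributes $\Omega(\Phi)$.
\end{enumerate}

Section~\ref{sec:setup} fixes the model and states the general results (Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:sample}). Sections~\ref{sec:one} and~\ref{sec:k} apply them to the two families of~\cite{CB24} (Theorems~\ref{thm:one} and~\ref{thm:k}), and Section~\ref{sec:nn} treats neural networks. The proofs are in the appendices.

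\section{Formal setup}\label{sec:setup}

Logarithms are to base $2$, and $[t]=\{1,\dots,t\}$. Signs take values in $\{-,0,+\}$. For a real number $t$ we write $\|t\|=\dist(t,\Z)$.

\subsection{Integer programming background}

For positive integers $m,n,\varrho$, let $\I$ be the set of instances
\[
\max\{c^\T x: Ax\le b,\ x\ge0,\ x\in\Z^n\},\qquad A\in\Z^{m\times n},\ b\in\Z^m,\ c\in\R^n,
\]
whose relaxation $P=\{x\ge0:Ax\le b\}$ lies in $[0,\varrho]^n$. This is the class used in~\cite{CB24}. An instance is \emph{binary} if $P\subseteq[0,1]^n$.

\paragraph{Cut generating functions.}
Add slack variables and take an optimal (primal and dual feasible) basis, with nonbasic variables $y_1,\dots,y_n$. Any $k$ rows of its tableau read $\bar y+\sum_i r^iy_i=\bar f$, where $\bar y$ consists of $k$ basic variables. Suppose that the fractional part $f$ of $\bar f$ is nonzero. A CGF is a subadditive, $\Z^k$-periodic function $\pi:\R^k\to\R_+$ with $\pi(0)=0$ and $\pi(f)=1$. It gives the valid cut
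\[
\sum_{i=1}^n\pi(r^i)\,y_i\ge1 .
\]
Each $y_i$ is an affine function of $x$, so this is an inequality $\alpha^\T x\le\beta$ whose coefficients are affine in the values $\pi(r^i)$. A \emph{family} assigns a CGF $\pi_{f,\mu}$ to each $f$ and each parameter $\mu\in\cP\subseteq\R^d$.

Our upper bounds allow the basis and the rows to be any function of the instance. If no suitable rows exist, no cut is added. Our lower bounds allow any optimal basis and use the row choice from the experiments of~\cite{CB24}, namely the first $k$ rows with fractional right-hand side. Here the slack of constraint $i$, if basic, is listed in row $i$.

\paragraph{Solvers.}
The cut is added at the root, and no further cuts or presolve are used. A node is a box $\sigma\subseteq[0,\varrho]^n$ with integer bounds, and its LP optimizes over the points of $P\cap\sigma$ that satisfy the cut. A node is closed if its LP is infeasible, if the computed optimum is integral, or if its value is no better than that of an integral optimum found earlier. Otherwise it is split on a fractional coordinate of the computed optimum. A \emph{solver} is any deterministic way of running this scheme. Its choices of nodes, LP optima and branching variables may depend arbitrarily on the instance and the cut.

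Upper bounds need a restriction, since such a solver could act on arbitrary digits of the cut coefficients. Let $x(\sigma)$ be the lexicographically smallest optimum of the LP of $\sigma$, and fix a constant $\kappa$. A solver is \emph{LP-guided} if it uses $x(\sigma)$ at node $\sigma$ and learns about the cut only through the following queries, of which it may ask any number, adaptively and about any boxes.
\begin{enumerate}
\item Is the LP of $\sigma$ feasible?
\item What is the sign of $g(x(\sigma_1),\dots,x(\sigma_\kappa))$? Here the $\kappa$ LPs are feasible, and $g$ comes from a list of at most $(2\varrho)^{\kappa n}$ polynomials of degree at most $\kappa$ that depends only on the instance.
\end{enumerate}
Rounding and integrality tests use the polynomials $x_i-\ell$ with $\ell\in\{0,\dots,\varrho\}$, and most-fractional branching compares $x_i\pm x_j$ with integers. Pruning and best-bound search compare two objective values. Depth-first search needs no further queries. Strong branching with the product score, which is the rule analyzed in~\cite{BPSV22} and hence the one behind \eqref{eq:old}, uses quadratics in five objective values. All of these rules are therefore LP-guided.

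\subsection{Sample complexity of choosing a cut generating function}

Fix a solver and a positive integer $B$. Let $T(I,\mu)$ be the number of nodes created on $I$ with the cut given by $\mu$, truncated at $B$, and let $\cH=\{T(\cdot,\mu):\mu\in\cP\}$. The pseudo-dimension $\Pdim(\cH)$ is the largest $t$ for which there are instances $I_1,\dots,I_t$ and thresholds $s_1,\dots,s_t$ such that the conditions $T(I_j,\mu)\ge s_j$ take all $2^t$ truth patterns.

As in~\cite{CB24}, the \emph{sample complexity} $N(\varepsilon,\delta)$ is the sample size from which, for every distribution on $\I$ and with probability at least $1-\delta$, the sample mean of $T(\cdot,\mu)$ is within $\varepsilon$ of its expectation for all $\mu$. By~\cite{LLS01},
\begin{equation}\label{eq:uc}
N(\varepsilon,\delta)=\cO\Big(\frac{B^2}{\varepsilon^2}\Big(\Pdim(\cH)+\log\frac1\delta\Big)\Big).
\end{equation}

Two properties of a family will matter. It is \emph{$(\Gamma,D)$-piecewise rational}, where $\Gamma,D\ge1$, if for all $f$ and $r$ there are at most $\Gamma$ polynomials in $\mu$ of degree at most $D$ with the following property. On each subset of $\cP$ where their signs are fixed, $\pi_{f,\mu}(r)$ is a fixed quotient of polynomials of degree at most $D$ with nonvanishing denominator. A family has \emph{rank at least $R$} if there are rational $f\in(0,1)^k$ and rational $r^1,\dots,r^R\in\R^k$ for which
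\[
\cA=\big\{\big(\pi_{f,\mu}(r^1),\dots,\pi_{f,\mu}(r^R)\big):\mu\in\cP\big\}
\]
has nonempty interior in $\R^R$.

\begin{theorem}\label{thm:upper}
For every $(\Gamma,D)$-piecewise rational family with $d$ parameters, every LP-guided solver and every $B$,
\[
\Pdim(\cH)=\cO\big(d\,\Phi+d\log(\Gamma D)\big).
\]
\end{theorem}

The constant here depends only on $\kappa$. The constants in the lower bounds, including $c_1>0$ below, are absolute. For these bounds we assume
\begin{equation}\label{eq:range}
m\ge n\ge100\qquad\text{and}\qquad k\le m/2 .
\end{equation}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. The following hold for every family of rank at least $R\ge2$ and \emph{every} solver.
\begin{enumerate}
\item[(a)] There is a set of $\Omega(Rn\log(2m/n))$ binary instances such that, for each subset, some $\mu$ gives a tree with one node on that subset and with at least $\max\{3,2^{c_1n}\}$ nodes on the other instances.
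\item[(b)] If $\varrho\ge2$ and $B\ge\varrho^n$, then $\Pdim(\cH)=\Omega(Rn\log\varrho)$.
\end{enumerate}
Consequently, for every $B\ge2$,
\[
\Pdim(\cH)=\Omega\Big(R\,\big(n\log(2m/n)+\min\{n\log\varrho,\log B\}\big)\Big),
\]
which is $\Omega(R\Phi)$ when also $B\ge\varrho^n$.
\end{theorem}

A large pseudo-dimension does not by itself force a large sample, and a learner need not rely on uniform convergence. The next result addresses both points. Let $\mathsf{Lex}$ be the LP-guided solver that searches depth first and branches on the fractional variable of largest index.

\begin{theorem}\label{thm:sample}
Assume \eqref{eq:range}, $6\le B\le2^{c_1n}$, $\varepsilon\le B/300$ and $\delta\le1/100$. For a family of rank at least $R$, put
\[
N_0=\frac{B^2}{\varepsilon^2}\Big(Rn\log\frac{2m}{n}+\log\frac1\delta\Big).
\]
\begin{enumerate}
\item[(a)] If $R\ge2$, then $N(\varepsilon,\delta)=\Omega(N_0)$ for every solver.
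\item[(b)] Let $R\ge1$ and use the solver $\mathsf{Lex}$. Any algorithm that, for every distribution and with probability at least $1-\delta$, returns a $\mu$ whose expected tree size is within $\varepsilon$ of the best needs $\Omega(N_0)$ samples. Moreover, $\Pdim(\cH)=\Omega(Rn\log(2m/n))$, and this holds for every $B\ge4$.
\end{enumerate}
\end{theorem}

\begin{remark}
These results leave some cases open. We do not obtain matching bounds when $m$ is much smaller than $n$, or when $\varrho$ is large and $B$ is small. The trees in Theorem~\ref{thm:lower}(b) differ by few nodes, so we do not claim that the term $n\log\varrho$ is needed in \eqref{eq:uc}. Theorem~\ref{thm:upper} does not cover rules that average over the whole search history, such as pseudocost branching. Our hard instances use large coefficients and, like Jeroslow's~\cite{Jer74}, have no integer points. The class $\I$ permits both.
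\end{remark}

\section{One-dimensional cut generating functions}\label{sec:one}

We first consider the two-slope functions of Gomory and Johnson~\cite{GJ03}, parameterized as in~\cite{CB24}.

\subsection{The construction}

Fix integers $p,q\ge2$. For $f\in(0,1)$, $i\in[p]$ and $j\in[q-1]$, let
\begin{align*}
\phi_i^1(r)&=s_1r+i\,\frac{1-fs_1}{p},&\phi_i^2(r)&=s_2r+(i-1)\frac{1-fs_2}{p-1},\\
\psi_j^1(r)&=s_1(r-1)+(j-1)\frac{1+(1-f)s_1}{q-1},&\psi_j^2(r)&=s_2(r-1)+j\,\frac{1+(1-f)s_2}{q}.
\end{align*}
On $[0,1)$, the function $\pi_{f,\mu}$ is the maximum of all the functions $\min\{\phi_i^1,\phi_i^2\}$ and $\min\{\psi_j^1,\psi_j^2\}$, and it is extended periodically. The slopes $(s_1,s_2)$ are the image of $\mu\in[0,1]^2$ under an invertible affine map that depends on $f$~\cite[Section~3.2]{CB24}. They range over a compact rectangle on which $\pi_{f,\mu}$ is a CGF, $s_1\le1/(f-1)$ and $s_2\ge1/f$.

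\subsection{Pseudo-dimension bounds}

The general theorems apply once we know the following.

\begin{proposition}\label{prop:one}
This family is $(1,1)$-piecewise rational and has rank at least $2$.
\end{proposition}

\begin{theorem}\label{thm:one}
For the one-dimensional family and every LP-guided solver, $\Pdim(\cH)=\cO(\Phi)$. If $m\ge n\ge100$ and $B\ge4\varrho^n$, then
\[
\Pdim(\cH)=\Theta\big(n\log(2\varrho m/n)\big),
\]
and the lower bound holds for every solver. For $\varrho=1$, in the range of Theorem~\ref{thm:sample}, every LP-guided solver has
\[
N(\varepsilon,\delta)=\Theta\Big(\frac{B^2}{\varepsilon^2}\Big(n\log\frac{2m}n+\log\frac1\delta\Big)\Big).
\]
\end{theorem}

\section{$k$-dimensional cut generating functions}\label{sec:k}

We turn to the multi-row family of~\cite{CB24}. Removing $\tau$ from the bound requires an exact formula for these functions.

\subsection{The construction}

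Let $2\le k\le m$. For $\tau\ge2k$, let $\Delta_k^\tau=\{\mu\in\R^k:\sum_i\mu_i=1,\ \mu_i\ge1/\tau\text{ for all }i\}$, and let $\Delta_k^\infty$ be the union of these sets. For $f\in[0,1)^k\setminus\{0\}$, define
\[
\psi(x)=\max\Big\{\frac{\mu^\T x}{\mu^\T f},\frac{x_1}{f_1-1},\dots,\frac{x_k}{f_k-1}\Big\},\qquad \pi_{f,\mu}(r)=\min_{z\in\Z^k}\psi(r+z).
\]

\subsection{Computation and pseudo-dimension}

The simplex $\{\psi\le1\}$ becomes arbitrarily long as some $\mu_i$ tends to zero. Even so, only $k+1$ translates of $r$ matter, and they do not depend on $\mu$.

\begin{proposition}\label{prop:k}
Let $\bar r$ be the point of $r+\Z^k$ in $\prod_i[f_i-1,f_i)$, and let $b_i=\max\{-\bar r_i,0\}/(1-f_i)$. Order the coordinates so that $b_1\ge\dots\ge b_k$, and put $b_{k+1}=0$. With $e^i$ denoting the unit vectors, for all $\mu\in\Delta_k^\infty$,
\begin{equation}\label{eq:formula}
\pi_{f,\mu}(r)=\min_{0\le j\le k}\ \max\Big\{\frac{\mu^\T(\bar r+e^1+\dots+e^j)}{\mu^\T f},\ b_{j+1}\Big\}.
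\end{equation}
Thus $\pi_{f,\mu}(r)$ can be computed with $\cO(k\log k)$ operations. For $2k\le\tau\le\infty$, the family on $\Delta_k^\tau$ is $((k+1)(2k+1),1)$-piecewise rational and has rank at least $k-1$.
\end{proposition}

\begin{theorem}\label{thm:k}
Let $2k\le\tau\le\infty$. For the $k$-dimensional family on $\Delta_k^\tau$ and every LP-guided solver, $\Pdim(\cH)=\cO(k\Phi)$. If \eqref{eq:range} holds, $B\ge4\varrho^n$ and $k\ge3$, then
\[
\Pdim(\cH)=\Theta\big(kn\log(2\varrho m/n)\big),
\]
and the lower bound holds for every solver. For $k\ge3$ and $\varrho=1$, in the range of Theorem~\ref{thm:sample}, every LP-guided solver has
\[
N(\varepsilon,\delta)=\Theta\Big(\frac{B^2}{\varepsilon^2}\Big(kn\log\frac{2m}n+\log\frac1\delta\Big)\Big).
\]
For $k=2$, both displayed estimates hold for the solver $\mathsf{Lex}$.
\end{theorem}

\begin{remark}
Algorithm~1 in the May 2024 version of~\cite{CB24} translates $\bar r$ along one axis only, and so returns the minimum in \eqref{eq:formula} over $j\in\{0,1\}$. The proof of Proposition~4.2 there makes the same restriction. The resulting cuts are valid, but for $k\ge3$ the value can exceed $\pi_{f,\mu}(r)$. For $f=(\frac12,\frac12,\frac12)$, $\mu=(\frac13,\frac13,\frac13)$ and $r=(\frac12,\frac12,0)$, the algorithm returns $1$, while $\pi_{f,\mu}(r)=\frac23$. Our proofs do not use subadditivity, and Theorem~\ref{thm:k} holds with the same proof for either function.
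\end{remark}

\section{Instance-dependent cut generating functions}\label{sec:nn}

Following~\cite{CKFB24,CB24}, let a ReLU network $\varphi$ with $L$ layers, $U$ units and $W$ weights choose the parameter from an encoding of the instance. The weights $w$ range over any set on which the outputs lie in $\cP$. Put $h(I,w)=T(I,\varphi(\Enc(I),w))$.

\begin{theorem}\label{thm:nn}
For every $(\Gamma,D)$-piecewise rational family and every LP-guided solver,
\[
\Pdim(\{h(\cdot,w)\}_w)=\cO\big(LW\log(2U)+W\Phi+W\log(\Gamma D)\big).
\]
For both families above, and for all $k$ and $\tau$, this is $\cO(LW\log(2U)+W\Phi)$.
\end{theorem}

In~\cite[Theorem~5.1]{CB24}, the place of $W\Phi$ is taken by $Wn^2\log((m+n)\varrho)$, and the $k$-row bound has the further term $kW\log(n\tau)$.

\appendix

\section{Auxiliary lemmas}

\begin{lemma}[Warren's bound, as stated in {\cite[Corollary~2.1]{GJ95}}]\label{lem:warren}
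Any $t\ge d$ real polynomials of degree at most $D\ge1$ in $d$ variables have at most $(8eDt/d)^d$ sign patterns.
\end{lemma}

The next lemma follows~\cite{BPSV22} in describing LP optima by Cramer's rule. Theorem~4.5 of that paper uses $\cO(14^n(m+2n)^{3n^2}\varrho^{5n^2})$ polynomials. We need fewer because a single list of candidate vertices serves all nodes of all trees.

\begin{lemma}\label{lem:structure}
For every instance and every LP-guided solver, there are $2^{\cO(\Phi)}$ polynomials of degree $\cO(1)$ in $(\alpha,\beta)$ whose signs determine the tree built after adding $\alpha^\T x\le\beta$.
\end{lemma}

\begin{proof}
A \emph{candidate} is a system of $n$ equations. Each equation is a row of $Ax=b$, the equation $\alpha^\T x=\beta$, or an equation $x_i=\ell$ with $\ell\in\{0,\dots,\varrho\}$, and there is at most one of the last kind for each $i$. The number of candidates is at most
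\[
V=\binom{m+n+1}{n}(\varrho+1)^n\le\big(2e\varrho(2+m/n)\big)^n=2^{\cO(\Phi)}.
\]
Every vertex of the LP of every box solves a nonsingular candidate. At most one equation of a candidate involves $(\alpha,\beta)$, so its determinant and its Cramer numerators have degree at most $1$.

Take all these determinants, together with the following expressions after clearing denominators by powers of the determinants:
\begin{enumerate}
\item for each candidate solution, its slack in the $m$ rows and in the cut, and all the differences $x_i-\ell$;
\item for each pair of candidate solutions, the differences of their objective values and of each coordinate;
\item for each $\kappa$-tuple of candidate solutions, the value of each polynomial in the solver's list.
\end{enumerate}
In total there are at most $V(m+2+n(\varrho+1))+V^2(n+1)+V^\kappa(2\varrho)^{\kappa n}=2^{\cO(\Phi)}$ polynomials, of degree $\cO(\kappa^2)$.

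The signs of the determinants and of the first group tell us, for every box $\sigma$, which candidates are nonsingular and feasible. The LP of $\sigma$ has a bounded feasible region, so it is feasible exactly when such a candidate exists. The point $x(\sigma)$ is a vertex, so the second group identifies a candidate that gives it. The third group then answers all sign queries. Hence the whole run is determined.
\end{proof}

The remaining lemmas serve the lower bounds. The first lets us prescribe the tableau rows. We write objectives as minimizations from now on.

\begin{lemma}\label{lem:realize}
Let $f\in(0,1)^k$ and $r^1,\dots,r^J\in\R^k$ be rational with common denominator $Q$, repetitions allowed. Let $u,z_1,\dots,z_J$ be affine functions of $x$ with integer coefficients, and put
\[
y_0=Qu+1,\qquad y_i=Qz_i\quad(i\in[J]).
\]
Suppose that an instance with $P\ne\emptyset$ has $y_0\ge0,\dots,y_J\ge0$ among its rows, and that deleting any one of them strictly improves the LP value. Then $k$ redundant rows can be prepended so that, for every optimal basis and every $\mu$, the generated cut is
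\[
y_0+\sum_{i=1}^J\pi_{f,\mu}(r^i)\,y_i\ge1 .
\]
\end{lemma}

\begin{proof}
Prepend the $k$ rows $\bar y:=H\mathbf 1-Qu\,f-\sum_iQz_i\,r^i\ge0$, where the integer $H$ is so large that $\bar y>0$ on $P$. These rows have integer data, and their slacks are basic in every feasible basis. Since they are strict on $P$, deleting a row $y_i\ge0$ still improves the LP value, by convexity.

The nonbasic inequalities of an optimal basis certify the optimal value on their own. Hence each of $y_0,\dots,y_J$ is nonbasic. The identity
\[
\bar y+fy_0+\sum_ir^iy_i=H\mathbf 1+f
\]
therefore gives the first $k$ rows of the tableau, and all their right-hand sides are fractional. Now use $\pi_{f,\mu}(f)=1$, and $\pi_{f,\mu}(0)=0$ for the other nonbasic variables.
\end{proof}

Next we need a small polytope whose shadow is a fine polygonal approximation of a parabola. Shadows with this many vertices are known from deformed products~\cite{AZ99}, and~\cite{BDHM25} constructs parabolic ones. We use repeated folding, an idea from~\cite{BN01}, to get an exact formula for the support function.

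\begin{lemma}\label{lem:parabola}
Let $M\ge2$, and let $N=M_1\cdots M_s$ with integers $1\le M_l\le M$. There are a rational polytope $\Pi\subseteq[0,1]^{2s+1}$ described by at most $3Ms$ inequalities, a coordinate $p$, and a rational linear function $q$ such that
\[
\min_{\Pi}\,(q-2tp+t^2)=\|Nt\|^2/N^2\qquad\text{for all }t\in[0,1].
\]
\end{lemma}

\begin{proof}
Use coordinates $p_0,\dots,p_s,v_1,\dots,v_s$, and require for each $l\in[s]$ that
\[
(p_{l-1},v_l,p_l)\in\conv\big\{(i/M_l,\ i^2/M_l^2,\ i\bmod2):i=0,\dots,M_l\big\}.
\]
This hull is a segment, a triangle, or a $3$-polytope with at most $M+1$ vertices. By Euler's formula it needs at most $\max\{6,2M-2\}\le3M$ inequalities. Put $q_s=p_s$ and $q_{l-1}=v_l+(q_l-p_l)/M_l^2$, and let $E_l(t)=q_l-2tp_l+t^2$. We take $p=p_0$ and $q=q_0$.

Let $\lambda_i$ be convex weights representing $(p_{l-1},v_l,p_l)$, and let $t'=\dist(M_lt,2\Z)\in[0,1]$. The function $\dist(\cdot,2\Z)$ is $1$-Lipschitz and equals $i\bmod2$ at an integer $i$. Therefore
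\begin{align*}
M_l^2E_{l-1}(t)&=\sum_i\lambda_i(i-M_lt)^2+q_l-p_l\\
&\ge\sum_i\lambda_i\big((i\bmod2)-t'\big)^2+q_l-p_l=E_l(t').
\end{align*}
Equality holds if $\lambda$ is supported on two consecutive integers that enclose $M_lt$, and such weights can produce any prescribed $p_l\in[0,1]$.

Iterating gives $N^2E_0(t)\ge E_s(t^*)$ with $t^*=\dist(Nt,2\Z)$. For every $p_s\in[0,1]$ equality is attained, by choosing the weights for $l=s,\dots,1$ in turn. Finally, the minimum of $E_s(t^*)$ over $p_s\in[0,1]$ is $\min\{t^*,1-t^*\}^2=\|Nt\|^2$.
\end{proof}

The last lemma encodes continuous variables so that a linear number of branchings cannot restrict them. The argument is the one that leads from Kashin's theorem to neighborly centrally symmetric polytopes in~\cite{LN06}.

\begin{lemma}\label{lem:kashin}
There is $c_0>0$ such that for every $\nu$ some $G\in\Z^{\nu\times2\nu}$ has the following property. If $F$ is a face of $[0,1]^{2\nu}$ obtained by fixing at most $c_0\nu$ coordinates, then $\{G(2x-\mathbf1):x\in F\}\supseteq[-1,1]^\nu$.
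\end{lemma}

\begin{proof}
Kashin's theorem~\cite{Kas77} gives an absolute constant $c>0$ and a $\nu$-dimensional subspace of $\R^{2\nu}$ on which $\|w\|_1\ge c\sqrt\nu\,\|w\|_2$. Let $c_0=c^2/16$. For $|S|\le c_0\nu$, the vectors of this subspace satisfy $\|w_S\|_1\le\sqrt{|S|}\,\|w\|_2\le\|w\|_1/4$. By compactness, a nearby rational subspace satisfies $\|w_S\|_1\le\|w\|_1/3$ for all such $S$. Let the rows of $G$ be a basis of it, scaled so that $G$ is integral and $\|G^\T\lambda\|_1\ge3\|\lambda\|_1$ for all $\lambda$.

Suppose $F$ fixes the coordinates in $S$, and let $w=G^\T\lambda$. Then
\[
\max_{x\in F}\lambda^\T G(2x-\mathbf1)\ge\|w\|_1-2\|w_S\|_1\ge\|w\|_1/3\ge\|\lambda\|_1 .
\]
So the support function of the image of $F$ dominates that of $[-1,1]^\nu$.
\end{proof}

\section{Proofs for results in Section~\ref{sec:setup}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $t\ge d$ instances are shattered. Their cuts involve $tn$ values of the family. By Lemma~\ref{lem:warren}, the corresponding polynomials divide $\cP$ into at most $(8eDtn\Gamma/d)^d$ sets, on each of which all these values are fixed rational functions.

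Fix one such set. Multiply each cut by the square of the product of its $n$ denominators. This does not change the halfspace, and it makes $(\alpha,\beta)$ a vector of polynomials in $\mu$ of degree at most $2nD$. Substitution into Lemma~\ref{lem:structure} gives $t\,2^{\cO(\Phi)}$ polynomials of degree $\cO(nD)$ whose signs determine all $t$ trees. A second use of Lemma~\ref{lem:warren} yields
\[
2^t\le(Xt/d)^{2d},\qquad\text{where }X\ge2\text{ and }\log X=\cO(\Phi+\log(\Gamma D)).
\]
Thus $t/d\le2\log X+2\log(t/d)$, and so $t=\cO(d\log X)$.
\end{proof}

\paragraph{Conventions for the lower bounds.}
Take $f,r^1,\dots,r^R$ from the definition of rank, with common denominator $Q\ge2$, and write $a_i=\pi_{f,\mu}(r^i)$. Choose a rational point $a^\circ$ and a rational $\eta>0$ with $a^\circ+\eta[-2,2]^R\subseteq\cA$. Since CGFs are nonnegative, $a_i^\circ\ge2\eta$.

The cut of each instance below depends on only one pair of the $a_i$, or on a single $a_i$. We describe the instances for $(a_1,a_2)$, or for $a_1$. Disjoint blocks of coordinates can be set independently within the cube. Repeating the construction for each block therefore multiplies the size of the shattered set by $\lfloor R/2\rfloor$, or by $R$.

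Let $s=\lfloor n/100\rfloor$, and let $M$ be the largest power of $4$ with $3Ms\le m/4$. Since $m/(12s)>8m/n$, we have $M\ge\max\{4,2m/n\}$, so
\[
J_0:=s\log M=\Omega(n\log(2m/n)).
\]
Each construction has at most $4s+8\le n$ variables and at most $3Ms+5s+14$ rows. We pad to $n$ variables and force the new ones to zero with one more row. Together with the $k$ rows of Lemma~\ref{lem:realize}, this makes at most $m/4+n/5+m/2\le m$ rows, and we pad with copies of $0\le1$. Rational rows are scaled to be integral. The rows $y_i\ge0$ are already integral and are not scaled.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We use the parameters with
\[
a_1=a_1^\circ+2\eta t,\qquad a_2=a_2^\circ-\eta t^2,\qquad t\in[0,1].
\]

\emph{The instances.} For $j\in[J_0]$, the number $N=2^j$ is a product of $s$ integers in $[1,M]$. Take $\Pi,p,q$ from Lemma~\ref{lem:parabola}, and let $\tilde q=q-1/(16N^2)$. The case $t=0$ of that lemma gives $\tilde q\ge-1/16$ on $\Pi$. For a small enough rational $\gamma\in(0,1)$, the functions
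\[
\ell_0=1-\gamma(a_1^\circ p+a_2^\circ+\eta\tilde q),\qquad \ell_1=\gamma p,\qquad \ell_2=\gamma
\]
therefore take values in $[0,1)$ on $\Pi$. With $y_0,y_1,y_2$ as in Lemma~\ref{lem:realize} and $\nu=2s+4$, let
\[
Y=\{(u,z_1,z_2,\omega):\ \omega\in\Pi,\ \ 0\le y_i\le\ell_i(\omega)\text{ for }i=0,1,2\}\subseteq[-1,1]^\nu .
\]
Take $G$ from Lemma~\ref{lem:kashin}. The instance $I_j$ minimizes $y_0+y_1+y_2$ over $x\in[0,1]^{2\nu}$, where $(u,z_1,z_2,\omega)$ stands for $G(2x-\mathbf1)$ and is required to lie in $Y$. On $Y$ we have $-1/Q\le u<0$, whereas $u$ is an integer for integer $x$. So $I_j$ has no integer point.

The image of the cube contains $[-1,1]^\nu$. Hence the LP value is $0$, and it becomes negative if any row $y_i\ge0$ is deleted. By Lemma~\ref{lem:realize}, we may take the cut to be $y_0+a_1y_1+a_2y_2\ge1$.

\emph{The trees.} As $a_1,a_2\ge0$, some point of $Y$ satisfies the cut exactly when
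\[
\ell_0+a_1\ell_1+a_2\ell_2-1=-\gamma\eta\,(\tilde q-2tp+t^2)
\]
is nonnegative somewhere on $\Pi$. By Lemma~\ref{lem:parabola}, this is equivalent to $\|2^jt\|\le1/4$.

If $\|2^jt\|>1/4$, the root LP is infeasible and the tree has one node. Otherwise, fix a point of $Y$ that satisfies the cut. A node of depth at most $c_0\nu$ fixes at most $c_0\nu$ variables, so by Lemma~\ref{lem:kashin} it contains a preimage of this point. Its LP is feasible and there are no integer points, so every solver must branch there. The tree then has at least $2^{\lfloor c_0\nu\rfloor+2}-1\ge\max\{3,2^{c_0n/50}\}$ nodes. We set $c_1=\min\{c_0/50,1/100\}$.

\emph{Shattering.} The numbers $\xi_j=\|2^jt\|$ satisfy $\xi_{j+1}=\|2\xi_j\|$. The map $\xi\mapsto\|2\xi\|$ sends each of $(0,\frac14)$ and $(\frac14,\frac12)$ onto $(0,\frac12)$. So we can choose $\xi_{J_0},\dots,\xi_1$ in this order, each in a prescribed one of the two intervals, and then put $t=\xi_1/2$. Every pattern on $I_1,\dots,I_{J_0}$ is obtained in this way.
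\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We build instances on which every feasible node has a unique LP optimum with exactly one fractional coordinate. All solvers then create the same tree. Its two halves count in base $\varrho$ up to limits set by the cut, and the sum of the two counts reveals one bit of the parameter.

Let $J=\lfloor s\log\varrho\rfloor$. For $\chi\in\{0,1\}^J$, use a parameter with
\begin{equation}\label{eq:segment}
a_1=a_1^\circ+\eta t,\qquad a_2=a_2^\circ-\eta t,\qquad t=\sum_{j=1}^J\chi_j2^{-j}+2^{-J-1}.
\end{equation}
For $j\in[J]$, the number $2^{j-1}t$ is not in $\frac12\Z$, and its fractional part exceeds $\frac12$ exactly when $\chi_j=1$.

\emph{Constants.} Fix $j\in[J]$. For a large integer $K$ and $e\in\{1,2\}$, let $C_1=\frac12$, $C_2=\varrho^s-1$ and
\[
\zeta_e^\circ=\frac1{K+a_e^\circ},\qquad \zeta_e=\frac1{K+a_e},\qquad L_e=\frac{2^{j-1}}{\eta(\zeta_e^\circ)^2},\qquad \theta_e=C_e+L_e(\zeta_e^\circ-\zeta_e).
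\]
Since $\zeta_e^\circ-\zeta_e=(a_e-a_e^\circ)\zeta_e\zeta_e^\circ$, as $K\to\infty$ we have
\[
\theta_1\to\tfrac12+2^{j-1}t,\qquad \theta_2\to\varrho^s-1-2^{j-1}t .
\]
Neither limit is an integer. Let $n_1,n_2$ be their integer parts. Because $2^{J-1}\le\varrho^s-1$,
\begin{equation}\label{eq:sum}
0\le n_1,n_2\le\varrho^s-1\qquad\text{and}\qquad n_1+n_2=\varrho^s-2+\chi_j .
\end{equation}
There are finitely many $\chi$, so one $K$ satisfies, for all $\chi$ and both $e$,
\begin{equation}\label{eq:K}
a_e\zeta_e\le\frac1Q,\qquad L_e>\varrho^s,\qquad \zeta_e^\circ+\frac{C_e}{L_e}<1,\qquad \lfloor\theta_e\rfloor=\lfloor\theta_e+\zeta_e\varrho^s\rfloor=n_e .
\end{equation}
Let $\Lambda$ be an integer larger than $\varrho^s$ and than all values of $a_1,a_2$ in \eqref{eq:segment}.

\emph{The instances.} The variables of $I_j$ are $h$, $w$, and $x_{e,i},x'_{e,i}$ for $e\in\{1,2\}$ and $i\in[s]$. Write
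\[
g_{e,i}=x'_{e,i}-x_{e,i},\qquad S_e=\sum_ig_{e,i},\qquad X_e=\sum_i\varrho^{s-i}x_{e,i},\qquad u=h+K(S_1+S_2)-1 .
\]
We minimize $u+\sum_e\big(X_e+\sum_i(\Lambda+i)g_{e,i}\big)$ subject to nonnegativity and
\begin{gather}
Qu+1\ge0,\qquad Qg_{e,i}\ge0,\qquad x_{e,i}\le\varrho-1,\notag\\
h\le2w,\qquad h\le2-2w,\qquad S_1\le w,\qquad S_2\le1-w,\notag\\
X_e+L_e(S_e-\zeta_e^\circ)\le C_e .\label{eq:limit}
\end{gather}
These data do not depend on $\chi$, and all variables lie in $[0,\varrho]$. By \eqref{eq:K}, constraint \eqref{eq:limit} forces $S_e<1$.

The point with $x=x'=0$, $w=\frac12$ and $h=1-1/Q$ is LP-optimal. Without the row $Qu+1\ge0$, it can be improved by lowering $h$. Without the row $Qg_{e,i}\ge0$, it can be improved by raising $x_{e,i}$ slightly and raising $h$ to keep $u$ fixed. We apply Lemma~\ref{lem:realize}, attaching the vector $r^e$ to each $g_{e,i}$. The cut is then $u+a_1S_1+a_2S_2\ge0$, that is,
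\[
h+S_1/\zeta_1+S_2/\zeta_2\ge1 .
\]

\emph{The root.} The objective is at least $u+a_1S_1+a_2S_2\ge0$, and it vanishes only if $x=x'=0$ and $u=0$. So the unique optimum after the cut has $x=x'=0$, $h=1$ and $w=\frac12$, and the solver branches on $w$.

Let $e=1$ in the child $w=1$, and $e=2$ in the child $w=0$. In this child $h=0$ and $S_{3-e}=0$, and the variables of block $3-e$ vanish at every optimum. We now drop the index $e$. The cut reads $S\ge\zeta$, and it implies $Qu+1\ge0$ by \eqref{eq:K}. What remains is to minimize $X+\sum_i(K+\Lambda+i)g_i$ subject to $g\ge0$, $0\le x\le\varrho-1$, $S\ge\zeta$ and \eqref{eq:limit}.

\emph{The nodes below the root.} For $i\in[s]$, a string $\omega\in\{0,\dots,\varrho-1\}^{i-1}$ and a digit $\ell\in\{0,\dots,\varrho-1\}$, define two subproblems by the additional constraints
\begin{align*}
\mathsf A(\omega,\ell)&:\quad x_l=x'_l=\omega_l\ \ (l<i),\qquad x_i\ge\ell,\\
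\mathsf B(\omega,\ell)&:\quad x_l=x'_l=\omega_l\ \ (l<i),\qquad x_i\ge\ell,\qquad x'_i\ge\ell+1 .
\end{align*}
The child of the root is $\mathsf A(\emptyset,0)$. The subproblem $\mathsf B(\omega,\varrho-1)$ is infeasible, since it forces $g_i\ge1$. To each of the others we attach a \emph{base point}, in which all variables of index greater than $i$ vanish and
\[
(x_i,x'_i)=(\ell,\ \ell+\zeta)\ \text{ for }\mathsf A(\omega,\ell),\qquad (x_i,x'_i)=(\ell+1-\zeta,\ \ell+1)\ \text{ for }\mathsf B(\omega,\ell).
\]
The base point satisfies all constraints except possibly \eqref{eq:limit}.

Ignore \eqref{eq:limit} for the moment, and consider a function $X+\sum_l\lambda_lg_l$ with $\varrho^s<\lambda_1\le\dots\le\lambda_s$. On $\mathsf A(\omega,\ell)$ it is minimized at the base point, because $x_i\ge\ell$, $x_l\ge0$ and $\sum_{l\ge i}g_l\ge\zeta$. The same holds on $\mathsf B(\omega,\ell)$, as one sees by writing the terms of index $i$ as $\varrho^{s-i}x'_i+(\lambda_i-\varrho^{s-i})g_i$. If the $\lambda_l$ increase strictly, the minimizer is unique.

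This applies to the objective, with strictly increasing $\lambda_l$. It also applies to $X+LS$, the variable part of \eqref{eq:limit}. Hence a subproblem is feasible exactly when its base point satisfies \eqref{eq:limit}, which means $X\le\theta$. In that case the base point is the unique optimum, and it has exactly one fractional coordinate.

Branching is therefore forced. The children of $\mathsf A(\omega,\ell)$ are $\mathsf B(\omega,\ell)$ and the node $x'_i\le\ell$. The latter is $\mathsf A((\omega,\ell),0)$ if $i<s$, and is infeasible if $i=s$. The children of $\mathsf B(\omega,\ell)$ are $\mathsf A(\omega,\ell+1)$ and the infeasible node $x_i\le\ell$. Under these rules each subproblem is reached from $\mathsf A(\emptyset,0)$ by exactly one path, and the ancestors of a feasible subproblem are feasible. No integral optimum ever appears. So the solver branches exactly once for each feasible subproblem.

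\emph{Counting.} Read strings of $s$ digits as integers in base $\varrho$. By \eqref{eq:K}, $\mathsf A(\omega,\ell)$ is feasible exactly when $(\omega,\ell,0,\dots,0)\le n_e$. For each $i$, this holds for $\lfloor n_e/\varrho^{s-i}\rfloor+1$ pairs $(\omega,\ell)$. Likewise, $\mathsf B(\omega,\ell)$ with $\ell\le\varrho-2$ is feasible exactly when $(\omega,\ell+1,0,\dots,0)\le n_e$. Each integer from $1$ to $n_e$ has exactly one representation of the latter form. The tree thus has $3+2F(n_1)+2F(n_2)$ nodes, where
\[
F(v)=v+\sum_{i=0}^{s-1}\big(\lfloor v/\varrho^i\rfloor+1\big).
\]
The numbers $v$ and $\varrho^s-1-v$ have complementary digits, so
\[
F(v)+F(\varrho^s-1-v)=\varrho^s-1+\sum_{i=1}^s(\varrho^i+1)=:F^*
\]
does not depend on $v$. Also, $F$ is strictly increasing. By \eqref{eq:sum}, the tree of $I_j$ has exactly $3+2F^*$ nodes if $\chi_j=1$, and fewer if $\chi_j=0$. As $3+2F^*\le8\varrho^s\le\varrho^n\le B$, truncation has no effect. So $I_1,\dots,I_J$ are shattered, and $J=\Omega(n\log\varrho)$.
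\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:lower}]
For $B\ge2$, part (a) gives $\Omega(Rn\log(2m/n))$. Let $\varrho'=\min\{\varrho,\lfloor B^{1/n}\rfloor\}$. If $\varrho'=1$, then $\min\{n\log\varrho,\log B\}\le n$, and (a) suffices. Otherwise apply (b) to the subclass of instances with range $\varrho'$, and note that $n\log\varrho'\ge\frac12\min\{n\log\varrho,\log B\}$. The larger of two lower bounds is at least half of their sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We use the following consequence of~\cite[Theorem~5.2]{AB99}. Suppose that, for every distribution on $[t]\times\{0,1\}$, an algorithm finds with probability at least $1-\delta$ a function $[t]\to\{0,1\}$ whose error is within $\varepsilon'<1/64$ of the best. Then it needs $\Omega((t+\log(1/\delta))/\varepsilon'^2)$ samples.

(a) Index the instances of Theorem~\ref{thm:lower}(a) by $[t]\times\{0,1\}$, discarding one if necessary. As $B\le2^{c_1n}$, the $0$--$1$ loss of each function $[t]\to\{0,1\}$ equals $(T(\cdot,\mu)-1)/(B-1)$ for some $\mu$. With $N(\varepsilon,\delta)$ samples, empirical risk minimization is therefore accurate to $2\varepsilon/(B-1)<1/64$. The bound follows.

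(b) We construct $t=RJ_0/2$ pairs of binary instances $(I_j^0,I_j^1)$ with two properties under $\mathsf{Lex}$.
\begin{enumerate}
\item[(i)] For every $\mu$, each tree has either $3$ or $2^{s+2}-1$ nodes, and at most one tree in each pair has $3$ nodes.
\item[(ii)] For every $\chi\in\{0,1\}^t$, some $\mu$ gives $3$ nodes on all the instances $I_j^{\chi_j}$.
\end{enumerate}
These properties suffice. They show that the $I_j^0$ are shattered whenever $B\ge4$. For the sample bound, note that $2^{s+2}-1\ge2^{c_1n}\ge B$. Associate with $\mu$ the function that labels $j$ with $1$ exactly when $I_j^1$ has $3$ nodes. By (i), its loss at $(j,b)$ is at most $(T(I_j^b,\mu)-3)/(B-3)$. By (i) and (ii), every function $[t]\to\{0,1\}$ arises with equality. An $\varepsilon$-optimal $\mu$ thus gives a function whose error is within $\varepsilon/(B-3)<1/64$ of the best.

\emph{The instances.} We describe the $J_0/2$ pairs that depend on $a_1$. Take variables $u',z'$, and let $y_0=1-Qu'$ and $y_1=Q(1-z')$. Choose a rational $\gamma\in(0,1)$ with $\gamma(a_1^\circ+\eta)<1$. Impose $y_0\ge0$ and $0\le y_1\le\gamma$, and minimize $y_0+\eta y_1$.

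Let $\vartheta(y_0)$ be the point of $[0,1]$ nearest to $((1-y_0)/\gamma-a_1^\circ)/\eta$, and let $Z(\xi)=\dist(4\xi,2\Z)$. For $j\in[J_0/2]$, the function $Z^{j-1}\circ\vartheta$, in which $Z^{j-1}$ denotes an iterate, can be written as $F_s\circ\dots\circ F_1$. Here each $F_l:[0,1]\to[0,1]$ is continuous, rational and piecewise linear with at most $M+2$ pieces. Separating the positive and negative changes of slope, and then scaling and shifting, we write $F_l=C(G_l-G'_l)$. The constant $C$ is a large integer, and $G_l,G'_l:[0,1]\to(0,1)$ are rational, convex and piecewise linear with at most $M+2$ pieces.

After $u',z'$, introduce the following variables in this order, all bounded by $1$:
\[
v_1,v'_1,\dots,v_s,v'_s,\quad \bar x_1,\dots,\bar x_s,\quad x_0,x_1,\dots,x_s .
\]
Put $\xi_0=y_0$ and $\xi_l=C(v_l-v'_l)$. Let $\lambda=\xi_s-\frac14$ in $I_j^0$, and $\lambda=\frac34-\xi_s$ in $I_j^1$. Impose $2x_0=1$ and, for $l\in[s]$,
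\[
v_l\ge G_l(\xi_{l-1}),\qquad v'_l\ge G'_l(\xi_{l-1}),\qquad \bar x_l+x_l\ge\lambda,
\]
using one row for each linear piece. Setting $x_0=\frac12$ and all the other new variables to $1$ satisfies these rows whenever $y_0$ is close to $0$. So deleting $y_0\ge0$ or $y_1\ge0$ improves the LP value, and Lemma~\ref{lem:realize} makes the cut $y_0+a_1y_1\ge1$.

\emph{The trees.} Consider a node at which only variables among $x_1,\dots,x_s$ have been fixed. Every $(y_0,y_1)\in[0,1]\times[0,\gamma]$ that satisfies the cut extends to a feasible point with $v_l=G_l(\xi_{l-1})$ and $v'_l=G'_l(\xi_{l-1})$ for all $l$, because then $\lambda\le\frac34$. The choice $y_0=1$ always satisfies the cut. So the node is feasible. In its lexicographically smallest optimum, $y_0$ depends only on $a_1$, and $\xi_s=Z^{j-1}(\vartheta(y_0))$. Each unfixed $x_l$ with $l\ge1$ equals $\max\{\lambda,0\}$, since $\bar x_l$ is minimized first.

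If $\lambda\le0$, then $\mathsf{Lex}$ branches on $x_0$ at the root, and the tree has $3$ nodes. If $\lambda>0$, it branches on $x_s,\dots,x_1,x_0$ along every path, and the tree has $2^{s+2}-1$ nodes. The two values of $\lambda$ in a pair add up to $\frac12$, which proves (i).

If $a_1=a_1^\circ+\eta\xi$ with $\xi\in[0,1]$, then $a_1>\eta$. The optimum has $y_1=\gamma$ and $y_0=1-a_1\gamma$, so $\vartheta(y_0)=\xi$. The map $Z$ sends each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. Working backwards, we can choose $\xi$ so that $Z^{j-1}(\xi)$ lies in the first interval when $\chi_j=0$ and in the second when $\chi_j=1$. This proves (ii).
\end{proof}

\section{Proofs for results in Sections~\ref{sec:one}, \ref{sec:k} and~\ref{sec:nn}}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
By~\cite[Proposition~3.1]{CB24}, for fixed $f$ and $r$, at most one line divides the rectangle into parts on which $\pi_{f,\mu}(r)$ is affine in $(s_1,s_2)$. By continuity, the formulas extend to the line itself. This gives the first claim.

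For the rank, take $f=\frac12$. Since $s_2\ge1/f$, all the functions $\phi_i^2(r)$ and $\psi_j^2(r)$ are at most $s_2r=\phi_1^2(r)$. Since $s_1\le1/(f-1)$, all the functions $\phi_i^1(r)$ and $\psi_j^1(r)$ are at most $s_1(r-1)=\psi_1^1(r)$. Moreover, $\phi_1^1(0)\ge1/p$ and $\psi_1^2(1)\ge1/q$. The slopes are bounded, so some small rational $r>0$ satisfies
\[
\pi_{f,\mu}(r)=s_2r\qquad\text{and}\qquad\pi_{f,\mu}(1-r)=-s_1r
\]
for all $\mu$. These pairs fill a rectangle with nonempty interior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Apply Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:sample}(a) with $d=R=2$, together with \eqref{eq:uc}. For $m\ge n$ we have $\Phi=\Theta(n\log(2\varrho m/n))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:k}]
We have $\psi\ge0$, because if all the terms $x_i/(f_i-1)$ are negative, then $x>0$ and $\mu^\T x>0$. So each such term may be replaced by $\max\{-x_i,0\}/(1-f_i)$.

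Now $\psi(\bar r)\le1$, while $z_i\le-1$ gives $\bar r_i+z_i<f_i-1$ and hence $\psi(\bar r+z)>1$. Thus only $z\ge0$ matters. If $z_i\ge1$, then $\bar r_i+z_i\ge0$. For integer $z\ge0$, it follows that
\[
\psi(\bar r+z)=\max\Big\{\frac{\mu^\T(\bar r+z)}{\mu^\T f},\ b_{j+1}\Big\},
\]
where $j+1$ is the first index at which $z$ vanishes, and $j=k$ if there is none. For a given $j$, this is smallest at $z=e^1+\dots+e^j$. This proves \eqref{eq:formula}, which can be evaluated by sorting and prefix sums.

After multiplication by $\mu^\T f>0$, the $2k+2$ quantities in \eqref{eq:formula} are linear in $\mu$. The signs of their $(k+1)(2k+1)$ pairwise differences determine which of them is selected. This gives the piecewise structure.

Finally, for $f=\frac12\mathbf1$, formula \eqref{eq:formula} gives $\pi_{f,\mu}(e^i/4)=\mu_i/2$. The first $k-1$ of these values fill a set with nonempty interior, since $\tau\ge2k$.
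\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Since $k\le m\le(2+m/n)^n$, Proposition~\ref{prop:k} gives $\log(\Gamma D)=\cO(\Phi)$. The upper bounds follow from Theorem~\ref{thm:upper} and \eqref{eq:uc}. For $k\ge3$, the lower bounds follow from Theorems~\ref{thm:lower} and~\ref{thm:sample}(a) with $R=k-1$.

Let $k=2$. Theorem~\ref{thm:sample}(b) gives $\Pdim(\cH)=\Omega(n\log(2m/n))$ for $\mathsf{Lex}$. Its proof also bounds $N(\varepsilon,\delta)$ from below, because that many samples make empirical risk minimization $2\varepsilon$-accurate, and $2\varepsilon/(B-3)<1/64$. For the term $n\log\varrho$, note that the proof of Theorem~\ref{thm:lower}(b) uses only the points \eqref{eq:segment}. With $f=\frac12\mathbf 1$, $r^i=e^i/4$, $a^\circ=(\frac14,\frac14)$ and $\eta=\frac18$, they are realized by $\mu=(\frac12+\frac t4,\frac12-\frac t4)\in\Delta_2^\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
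Suppose that $t\ge W$ instances are shattered. We partition the weights layer by layer, as in~\cite{BHLM19}. Once the signs in the earlier layers are fixed on all $t$ inputs, the next layer has at most $tU$ pre-activations, each a polynomial in $w$ of degree at most $L$. By Lemma~\ref{lem:warren}, we obtain at most $(8eLUt/W)^{LW}$ sets on which all outputs are polynomials of degree at most $L+1$.

On each set, the two steps in the proof of Theorem~\ref{thm:upper} apply in the variables $w$, with all degrees multiplied by $L+1$. Hence
\[
2^t\le(8eLUt/W)^{LW}(Xt/W)^{2W},\qquad\log X=\cO(\Phi+\log(\Gamma DL)).
\]
That is, $t/W\le(L+2)\log(t/W)+L\log(8eLU)+2\log X$. Since $L\le U$, this gives $t/W=\cO(L\log(2U)+\Phi+\log(\Gamma D))$. For the two families, $\log(\Gamma D)=\cO(\Phi)$, as shown above.
\end{proof}

\end{document}
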